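# Spiking Neural Systems as Noisy Nonlinear Filters

Claude

*Autonomous unpublished manuscript*

**Universal approximation theorems for filters treat the activity of a pool of neurons as a noise-free firing rate. Real pools deliver spikes, and a neural system transforms their fluctuations along with their rates. In this article we determine, in the limit of large pools, which combinations of a nonlinear filter and input-dependent noise correlations a spiking system can produce from Poisson input. The Cramér–Rao inequality turns out to be the only constraint. Everything it permits is achieved in real time by a recurrent network of standard Poisson neurons, of which a vanishing fraction are hidden. Feedforward networks, of any depth and with any synaptic dynamics, obey a stronger inequality that is also sharp. The difference is exactly the Poisson variance of the output neurons. We also show that $N$ independent Poisson spike trains can be turned into $M$ nearly independent Poisson spike trains with nonlinearly filtered rates if and only if the limiting ratio $N/M$ is at least a squared incremental gain of the filter. This assigns an exact cost in neurons to every filter with fading memory.**

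## 1 Introduction

Maass and Sontag (2000) described the activity of a pool of neurons by its firing rate. They showed that feedforward networks with dynamic synapses, or with linear membrane filters, then approximate exactly the time-invariant filters with fading memory, the class studied by Boyd and Chua (1985). They proposed the number of gates and synapses as a measure for the cost of a filter, and they left open the roles of noise and of lateral and recurrent connections. Universality has since been established for liquid state machines (Maass, Natschläger, & Markram, 2002), for echo state networks (Grigoryeva & Ortega, 2018), and for stochastic inputs (Gonon & Ortega, 2020). Feedback is known to add nonfading memory (Maass, Joshi, & Sontag, 2007). These results concern the signal that a network computes. They do not say which noise can accompany it.

The activity of $N$ Poisson neurons fluctuates by about $N^{-1/2}$. The $M$ neurons of a subsequent pool share these fluctuations and so become correlated, which is a long-recognized difficulty for rate coding (Shadlen & Newsome, 1998). Even pairwise correlations of order $1/M$ matter, since they change the variance of the pool by a constant factor. One constraint on them is well known: the output cannot carry more Fisher information than the input (Moreno-Bote et al., 2014; Kanitscheider, Coen-Cagli, & Pouget, 2015). For a differentiable filter $\mathcal F$ and an input rate $u$, it reads

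$$[\mathcal Fu]+C_u\ \succeq\ \frac MN\,G_uG_u^*. \tag{1.1}$$

Here $[\mathcal Fu]$ is the Poisson variance of the output, $C_u/M$ is the covariance of two output neurons, and $G_u$ is the derivative of $\mathcal F$ weighted by $\sqrt u$.

In the converse direction, much is known about particular circuits. Inhibitory feedback reduces correlations and shapes noise (Mar, Chow, Gerstner, Adams, & Collins, 1999; Renart et al., 2010; Tetzlaff, Helias, Einevoll, & Diesmann, 2012). The information retained by a given recurrent network can be calculated (Beck, Bejjanki, & Pouget, 2011). Noise-free recurrent networks can estimate a static stimulus efficiently (Denève, Latham, & Pouget, 1999). Zylberberg, Pouget, Latham, and Shea-Brown (2017) optimize correlations for a static feedforward stage and leave recurrent, time-dependent networks aside. In statistics, Gaussian shift experiments are ordered by their information matrices (Hansen & Torgersen, 1974), and offline conversion of one sample into another has been studied in detail (Axelrod, Garg, Han, Sharan, & Valiant, 2022). We know of no earlier characterization of the signal and noise that a spiking network can produce together.

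We show that inequality 1.1, in a form that needs no derivatives, is sufficient as well as necessary. For feedforward networks the exact condition is the same inequality without the term $[\mathcal Fu]$. Thus feedback has a precise role even for filters with fading memory, where it is dispensable in the noise-free theory: it allows a network to cancel the spiking noise of its own output neurons. Necessity rests on classical arguments in both cases. The main contribution is sufficiency.

In section 2 we define noisy filters and spiking systems. In section 3 we prove the characterizations for recurrent and for feedforward networks. In section 4 we go beyond second moments and determine when the whole output can be made indistinguishable from independent Poisson spike trains. Section 5 contains conclusions.

## 2 Basic Concepts

Fix $0<B_0<B_1$, $B_2>0$, and a maximal firing rate $R>0$. As in Maass and Sontag (2000), $U$ is the class of functions from $\mathbb R$ into $[B_0,B_1]$ with Lipschitz constant at most $B_2$. The space $U^n$ is convex, and compact under locally uniform convergence. We write $u^r(t)=u(t+r)$, and $[u,v]$ for the segment from $u$ to $v$.

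A filter $\mathcal F$ maps $u\in U^n$ to a function $\mathcal Fu:\mathbb R\to\mathbb R^m$. It is *time invariant with fading memory* if $\mathcal Fu(t)=\mathcal Fu^t(0)$ and $\mathcal Fu(0)$ is a continuous function of $u|_{(-\infty,0]}$. By compactness this continuity is uniform.

Products, quotients, minima, and square roots of vectors are taken componentwise. We write $[y]$ for the diagonal matrix, or the multiplication operator, given by $y$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$, and $\succeq$ is the order of self-adjoint operators. Kernels are identified with their integral operators. A *test function* is a bounded measurable $\varphi:\mathbb R\to\mathbb R^m$ with compact support.

**Definition 1.** A *fading kernel* is a family of $m\times m$ matrices $C_u(t,s)=C_u(s,t)^\top$ with the following properties:

- It is continuous in $(u,t,s)$ and depends on $u$ only up to time $\max(t,s)$.
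- $C_u(t+r,s+r)=C_{u^r}(t,s)$.
- It decays exponentially in $|t-s|$, uniformly in $u$.

A *noisy filter* $(\mathcal F,C)$ consists of a time-invariant fading memory filter $\mathcal F$ with values in $(0,R)^m$ and a fading kernel $C$ such that $V_u:=[\mathcal Fu]+C_u\succeq0$ for all $u$.

The input comes from $n$ pools of $N$ independent Poisson neurons with rates $u_1,\dots,u_n$. Their pooled spike trains $X$ are Poisson processes with rates $Nu$. Pooling loses nothing, since the individual trains are recovered in law by labeling the spikes at random. The output comes from $m$ pools of $M$ neurons with pooled spike trains $Y$. We write $\langle\varphi,Y\rangle=\int\varphi\cdot dY$.

An *exponential* is a function $e^{-\lambda\tau}$ on $(0,\infty)$, with $\lambda$ taken from an arbitrary fixed nondegenerate interval of positive numbers. Linear combinations of exponentials are dense in $L^1\cap L^2(0,\infty)$, because a function in $L^\infty+L^2$ whose Laplace transform vanishes on an interval is zero. A *trace* of a signal or spike train is its convolution with an exponential.

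**Definition 2.**

1. A *spiking system* is an arbitrary randomized map (Markov kernel) from input spike trains to output spike trains. It need not be causal.
2. A spiking system is *open loop* if it first produces a random function $y\ge0$ from $X$, in any manner, and then lets the output neurons fire as conditionally independent Poisson processes with rates $y$.
3. A *network* consists of the input neurons, the output neurons, and finitely many hidden neurons. Each noninput neuron $i$ is switched on at a common time $t_0$ and then fires with conditional intensity
$$\sigma\Big(b_i+\sum_j\ \sum_{\text{spikes }s<t\text{ of }j}k_{ij}(t-s)\Big),\qquad \sigma(v)=\frac R{1+e^{-v}},$$
where the $k_{ij}$ are linear combinations of exponentials. The argument of $\sigma$ is the *potential* of the neuron. The network is *feedforward* if its graph has no cycles.

**Definition 3.** A class of systems *realizes* $(\mathcal F,C)$ *at ratio* $c>0$ if, for all $\varepsilon,T>0$ and all sufficiently large $N$, it contains a system with $M=\lceil cN\rceil$ such that

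$$\Big|\frac{E\langle\varphi,Y\rangle}{M}-\langle\varphi,\mathcal Fu\rangle\Big|\le\varepsilon\|\varphi\|_1,\qquad
\Big|\frac{\operatorname{Var}\langle\varphi,Y\rangle}{M}-\langle\varphi,V_u\varphi\rangle\Big|\le\varepsilon\|\varphi\|^2 \tag{2.1}$$

for all $u\in U^n$ and all test functions $\varphi$ supported in $[0,T]$. A network must satisfy this for every start time $t_0\le-\log^2N$.

**Remark 1.**

1. Since $U^n$ is closed under shifts, such a network meets the specification on every window of length $T$ that begins at least $\log^2N$ after it is switched on.
2. Every feedforward circuit with Poisson output neurons is open loop. This remains true with dynamic or stochastic synapses and with arbitrary hidden neurons.

**Definition 4.** Let $W$ stand for $V$ or $C$. We say that $(\mathcal F,W)$ satisfies the *information inequality at ratio* $c$ if $W_u\succeq0$ for all $u$ and

$$c\,\langle\varphi,\mathcal Fv-\mathcal Fu\rangle^2\le I(u,v)\max_{w\in[u,v]}\langle\varphi,W_w\varphi\rangle,\qquad I(u,v):=\Big\|\frac{v-u}{\sqrt{\min(u,v)}}\Big\|^2, \tag{2.2}$$

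for all test functions $\varphi$ and all $u,v\in U^n$ that agree outside a bounded interval.

**Remark 2.**

1. Call $\mathcal F$ *elementary* if $\mathcal Fu(t)=\psi(x_u(t))$, where $\psi$ is $C^1$ and $x_u=(e_1*u,\dots,e_q*u)$ for exponentials $e_k(\tau)=e^{-\lambda_k\tau}$. Its *gradient* is the $m\times n$ matrix function $\kappa_u(\tau)=\sum_k\partial_k\psi(x_u(0))e_k(\tau)$. Put
$$G_u(t,s)=\kappa_{u^t}(t-s)\,[\sqrt{u(s)}]\quad\text{for }s<t, \tag{2.3}$$
and $G_u(t,s)=0$ otherwise. For elementary filters, inequality 2.2 is equivalent to $W_u\succeq cG_uG_u^*$ for all $u$. One direction follows by integrating along $[u,v]$. For the other, let $v\to u$ at inputs $u$ that satisfy the constraints of $U^n$ with a margin, and use continuity in $u$.
2. Every pair $u,v\in U^n$ is a limit of pairs that agree outside a bounded interval. Indeed, with $b=(B_0+B_1)/2$, clip both functions to the range $b\pm B_2\max(k-|t|,0)$ and let $k\to\infty$. This preserves the relation $u\le v$.

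The next lemma is the Cramér–Rao inequality in the manner of Chapman and Robbins (1951).

**Lemma 1.** *Let $Z$ be any randomized statistic of $X$, and let $u,v\in U^n$ agree outside a bounded interval. If the variances below are bounded, then*

$$(E_vZ-E_uZ)^2\le N\,I(u,v)\sup_{w\in[u,v]}\operatorname{Var}_wZ.$$

**Proof.** Divide $[u,v]$ into $J$ equal pieces. For consecutive points $w,w'$, the likelihood ratio $\Lambda$ of the input laws satisfies

$$E_w(\Lambda-1)^2=e^{N\|(w'-w)/\sqrt w\|^2}-1\le e^{NI(u,v)/J^2}-1.$$

Apply the Cauchy–Schwarz inequality to $E_{w'}Z-E_wZ=E_w[(Z-E_wZ)(\Lambda-1)]$, sum over the pieces, and let $J\to\infty$. ∎

## 3 Computations on Noisy Temporal Patterns

**3.1 Characterizing the Computational Power of Recurrent Spiking Networks.** Our main result says that a network working in real time can realize every noisy filter that any mechanism can realize, even one that sees the whole input in advance.

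**Theorem 1.** *Let $(\mathcal F,C)$ be a noisy filter and $c>0$. Then the following are equivalent:*

- *(a) $(\mathcal F,C)$ is realized at ratio $c$ by spiking systems.*
- *(b) $(\mathcal F,C)$ is realized at ratio $c$ by networks with at most $N^{4/5}$ hidden neurons.*
- *(c) $(\mathcal F,V)$ satisfies the information inequality at ratio $c$.*

*In (b), for given $\varepsilon$ and $T$, the kernels $k_{ij}$ can be bounded independently of $N$.*

In particular, a network of noisy neurons need add almost no noise to a given readout.

**Corollary 1.** *Let $\mathcal F$ be elementary with values in $(0,R)^m$, let $\varphi$ be a test function supported in $[0,T]$, and let $c,\varepsilon>0$. For large $N$, some network satisfies the first inequality in 2.1 and $\operatorname{Var}\langle\varphi,Y\rangle/M\le c\|G_u^*\varphi\|^2+\varepsilon$ for all $u$.*

To see this, let $P$ be convolution with $e^{-|\tau|/\gamma}/(2\gamma)$. Then $0\preceq P\preceq1$, and $P\to1$ strongly as $\gamma\to0$. Apply theorem 1 and remark 2 to $C_u=cG_uG_u^*-[\sqrt{\mathcal Fu}]P[\sqrt{\mathcal Fu}]$. The functions $\varphi\sqrt{\mathcal Fu}$ form a compact subset of $L^2$, so one $\gamma$ serves for all $u$.

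**Proof of Theorem 1.** Networks are spiking systems, so $(b)\Rightarrow(a)$. For $(a)\Rightarrow(c)$, shift time so that $\varphi$ is supported in some $[0,T]$, apply lemma 1 to $Z=\langle\varphi,Y\rangle/M$, and let $\varepsilon\to0$.

The proof of $(c)\Rightarrow(b)$ rests on four lemmas. We first smooth $\mathcal F$ while almost preserving the information inequality. We then factor the slack in this inequality causally, which yields a feedback kernel. Next we express filter and feedback through finitely many traces. Finally we implement the result with spiking neurons.

**Lemma 2.** *Assume that $(\mathcal F,W)$ satisfies the information inequality at ratio $c$, and let $\eta>0$. There are a filter $\mathcal H$ and uniformly bounded kernels $\kappa_u$, supported in a common bounded interval, with the following properties:*

1. *$|\mathcal Hu(t)-\mathcal Fu(t)|\le\eta$ for all $u,t$.*
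2. *$cG_uG_u^*\preceq W_u+\eta$ for all $u$, where $G_u$ is given by equation 2.3.*
3. *$(\mathcal H,\kappa)$ is a limit of elementary filters and their gradients, uniformly in $u$, with the gradients converging in $L^2(0,\infty)$.*

**Proof.** We smooth $\mathcal F$ on a block of time and then average over the position of the block.

Let $\theta,\Delta\in(0,1)$ be small and $S=J\Delta$ large. Choose $\chi:\mathbb R\to[0,1-\theta]$ with Lipschitz constant $\theta B_2/(2B_1)$ that vanishes outside $[2\Delta,S]$ and equals $1-\theta$ on $[S_0,S-S_0]$. Here $S_0\ge2$ depends only on $\theta$. For $2\le j\le J$, let $\pi_j(t)=\max(0,1-|t/\Delta-j|)$, and let $a_j(u)$ be the average of $u$ over $[(j-2)\Delta,(j-1)\Delta]$. For $a=(a_2,\dots,a_J)$ and $b=(B_0+B_1)/2$, put

$$w_a=(1-\chi)\,b+\chi\sum_ja_j\pi_j .$$

For $a=a(u)$, this function stays within $(1-\theta)(B_1-B_0)/2$ of $b$ and has Lipschitz constant at most $(1-\theta/2)B_2$. Hence, for sufficiently small $r\le\theta b$, we have $w_a\in U^n$ whenever $a$ is within $2r$ of some $a(u)$ in the max-norm.

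Let $\omega$ be a random vector with a smooth density supported in the ball of radius $r$. Define

$$\Phi_s(a)=E\,\mathcal Fw_{a+\omega}(s),\qquad \mathcal Hu(t)=\frac1S\int_0^S\Phi_s\big(a(u^{t-s})\big)\,ds .$$

The function $\Phi_s$ is smooth near the compact set $\{a(u)\}$, and $\Phi_s(a)$ and $\nabla\Phi_s(a)$ are continuous in $(s,a)$. Since $\mathcal F$ is causal, $\Phi_s$ involves only those $a_j$ with $(j-1)\Delta<s$. Thus $\mathcal Hu(0)$ depends only on $u|_{[-S,0]}$, and its gradient is

$$\kappa_u=\frac1S\int_0^S\sum_j\partial_j\Phi_s\big(a(u^{-s})\big)\,\Delta^{-1}\mathbf 1_{[s-(j-1)\Delta,\;s-(j-2)\Delta]}\,ds .$$

The integrands for $\mathcal Hu(0)$ and $\kappa_u$ are continuous in $(s,u)$, the second with values in $L^2$. Their Riemann sums therefore converge uniformly in $u$. In each term of such a sum, extend $\Phi_s$ by a cutoff to a globally smooth function of the variables that it involves. Then replace the averaging windows by combinations of exponentials that are close to them in $L^1\cap L^2$. This proves property 3.

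Let $w_{(p)}(t)=w_{a(u^p)+\omega}(t-p)$, and let $P_p$ be multiplication by $\mathbf 1_{[p,p+S]}$. Then $\mathcal Hu(t)$ is the average of $E\,\mathcal Fw_{(p)}(t)$ over $p\in[t-S,t]$. Define similarly

$$\overline W_u=\frac1S\int E\big(P_pW_{w_{(p)}}P_p\big)\,dp .$$

On $[p+S_0,p+S-S_0]$, the function $w_{(p)}$ differs from $u$ by at most $\theta B_1+3\Delta B_2+r$. Take a sequence of parameters with $\theta,\Delta,r\to0$ and $S/S_0\to\infty$. By uniform fading memory, $\mathcal H\to\mathcal F$ uniformly. For the same reason, at each fixed lag the kernel part of $\overline W_u$ tends to that of $W_u$, uniformly in $u$ and in time. These kernels have a common exponential bound. Dominated convergence and Young's inequality then give $\overline W_u\to W_u$ in operator norm, uniformly in $u$. This proves property 1, and for property 2 it remains to show that $cG_uG_u^*\preceq\overline W_u$.

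Fix $h\in L^2$, and put $a=a(u)$ and $a'=a(\sqrt u\,h)$. Apply inequality 2.2 to $w=w_{a+\omega}$, $w_{a+\omega+\rho a'}$, and $P_0\varphi$. Take square roots and expectations, use Cauchy–Schwarz, divide by $\rho$, and let $\rho\to0$. This gives

$$c\Big(\int_0^S\varphi(s)\cdot\nabla\Phi_s(a)a'\,ds\Big)^2\le E\langle P_0\varphi,W_wP_0\varphi\rangle\cdot E\Big\|\frac{\chi\sum_ja'_j\pi_j}{\sqrt w}\Big\|^2 .$$

Since $r\le\theta b$, we have $w\ge\chi\sum_ja_j\pi_j$. Moreover,

$$\Big(\sum_ja_j'\pi_j\Big)^2\le\Big(\sum_ja_j\pi_j\Big)\Big(\sum_ja_j(h^2)\pi_j\Big).$$

Hence the last factor is at most $\|P_0h\|^2$. The same bound holds for the block that starts at $p$. Substituting $p=t-s$ in $\langle\varphi,G_uh\rangle$, we obtain

$$\sqrt c\,|\langle\varphi,G_uh\rangle|\le\frac1S\int\big(E\langle P_p\varphi,W_{w_{(p)}}P_p\varphi\rangle\big)^{1/2}\|P_ph\|\,dp\le\langle\varphi,\overline W_u\varphi\rangle^{1/2}\|h\|.\quad∎$$

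The next lemma is a triangular factorization in the sense of Gohberg and Krein (1970; see also Kailath, 1970). We need it on the whole line, with a factor that has fading memory as a function of the input. The decay estimate uses the weights of Combes and Thomas (1973).

**Lemma 3.** *Let $\mathcal D$ be a time-invariant fading memory filter with positive values, and let $K$ be a fading kernel with $[\mathcal Du]+K_u\succeq\eta>0$ for all $u$. There is an $m\times m$ matrix function $\mu_u\in L^2(0,\infty)$, depending continuously on $u|_{(-\infty,0]}$ and decaying exponentially, uniformly in $u$, such that the causal kernel $L_u(t,s)=\mu_{u^t}(t-s)[\sqrt{\mathcal Du(s)}]$ satisfies*

$$K_u(t,s)=L_u(t,s)[\sqrt{\mathcal Du(s)}]+\int_{-\infty}^sL_u(t,r)L_u(s,r)^\top dr\qquad(s<t). \tag{3.1}$$

*That is, $([\sqrt{\mathcal Du}]+L_u)([\sqrt{\mathcal Du}]+L_u)^*=[\mathcal Du]+K_u$.*

**Proof.** We suppress $u$. The fading kernel $Q=-[\mathcal D]^{-1/2}K[\mathcal D]^{-1/2}$ satisfies $\theta\preceq1-Q\preceq\beta$ for constants $0<\theta<\beta$ independent of $u$. In this proof $P_r$ is multiplication by $\mathbf 1_{(-\infty,r]}$. The operator $A_r=P_r-\beta^{-1}P_r(1-Q)P_r$ has norm at most $1-\theta/\beta$. So $\beta^{-1}\sum_{j\ge0}A_r^jP_r$ inverts $P_r(1-Q)P_r$ on the range of $P_r$, and

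$$Q_r:=Q(1-P_rQ)^{-1}=Q+\beta^{-1}\sum_{j\ge0}QA_r^jP_rQ .$$

In particular, $Q_r$ is self-adjoint.

For small $\nu>0$, conjugation with the weights $e^{\pm\nu t}$ changes $Q$ by at most $\theta/2$ in norm, by Young's inequality. The conjugates of $A_r$ thus have norm at most $1-\theta/(2\beta)$. The functions $e^{\nu|\cdot-s|}Q(\cdot,s)$ are bounded in $L^2$. Hence the $j$th term of the series has a kernel of size $O\big((1-\theta/(2\beta))^je^{-\nu|t-s|}\big)$.

Each term is a finite sum of integrals of products of $Q$ over powers of $(-\infty,r]$. By dominated convergence, $Q_r(t,s)$ is continuous in $(u,r,t,s)$ and tends to $Q(t,s)$ as $r\to-\infty$. It is also shift covariant, is $O(e^{-\nu|t-s|})$, and depends on $u$ only up to $\max(r,t,s)$.

The resolvent identity $Q_{r'}-Q_r=Q_{r'}(P_{r'}-P_r)Q_r$ now gives

$$\partial_rQ_r(t,s)=Q_r(t,r)\,Q_r(s,r)^\top .$$

Put $\ell(t,s)=-Q_s(t,s)$ for $s<t$, and integrate over $r<s$:

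$$-Q(t,s)=\ell(t,s)+\int_{-\infty}^s\ell(t,r)\ell(s,r)^\top dr .$$

This is equation 3.1 for $L(t,s)=[\sqrt{\mathcal Du(t)}]\,\ell(t,s)$. The function $\mu_u(\tau)=L(0,-\tau)[\mathcal Du(-\tau)]^{-1/2}$ has the stated properties. ∎

We want the output rates $y$ to obey $y(t)\approx f(x(t),z(t))$, where

$$x_k(t)=\int_{(-\infty,t)}e_k(t-s)\frac{dX(s)}N,\qquad z_k(t)=\int_{[t_0,t)}e_k(t-s)\Big(\frac{dY(s)}M-y(s)\,ds\Big). \tag{3.2}$$

Thus the network feeds back the difference between the spikes that it emits and the spikes that it expects, as in error-feedback noise shaping. This difference is a martingale whatever $f$ may be, so the loop cannot become unstable.

A *design* consists of exponentials $e_1,\dots,e_q$ and a map $f(x,z)$ whose $m$ components have the form $\sigma(\alpha_0+\sum_j\alpha_j\sigma(v_j(x,z)))$ with affine functions $v_j$. Put $\bar y_u(t)=f(x_u(t),0)$. With derivatives of $f$ taken at $(x_u(t),0)$, define the causal kernels

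$$g_u(t,s)=\sum_k\partial_{x_k}f\;e_k(t-s)[\sqrt{u(s)}],\qquad l_u(t,s)=\sum_k\partial_{z_k}f\;e_k(t-s)[\sqrt{\bar y_u(s)}].$$

Let $\widehat C_u$ be the symmetric kernel given for $s<t$ by

$$\widehat C_u(t,s)=l_u(t,s)[\sqrt{\bar y_u(s)}]+\int_{-\infty}^s\big(l_u(t,r)l_u(s,r)^\top+c\,g_u(t,r)g_u(s,r)^\top\big)\,dr . \tag{3.3}$$

**Lemma 4.** *If (c) holds, then for all $\varepsilon,T>0$ there is a design with $|\bar y_u-\mathcal Fu|\le\varepsilon$ and $\|\widehat C_u-C_u\|_{L^2([0,T]^2)}\le\varepsilon$ for all $u$.*

**Proof.** Apply lemma 2 with $W=V$ and with $\eta\le\varepsilon/8$ so small that $\mathcal D=\mathcal H+3\eta$ has values in $(0,R)^m$. Then $K_u=C_u-cG_uG_u^*$ is a fading kernel, and

$$[\mathcal Du]+K_u\succeq V_u+2\eta-cG_uG_u^*\succeq\eta .$$

Let $\mu_u$ and $L_u$ be given by lemma 3. We keep $\eta$ fixed and make three approximations, each with arbitrary accuracy and uniformly in $u$.

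First, approximate $(\mathcal D,\kappa)$ by an elementary filter $\psi(x_u)$ and its gradient.

Second, approximate $\mu_u$ in $L^2$ by $\sum_kA_k(x_u(0))e_k$ with matrix polynomials $A_k$, enlarging the list of exponentials. This is possible because the compact set $\{\mu_u\}$ is close to its projection onto the span of finitely many exponentials. The coefficients of the projection are continuous in $u|_{(-\infty,0]}$. Traces separate these restrictions, so the Stone–Weierstrass theorem applies.

Third, approximate $\sigma^{-1}(\psi(x)+\sum_kA_k(x)z_k)$ on the compact set $\{(x_u(0),0)\}$ by sums of sigmoids. Such sums approximate every $C^1$ function together with its first derivatives, uniformly on compact sets (Hornik, Stinchcombe, & White, 1990).

For the resulting design, $\bar y_u$ is uniformly close to $\mathcal Du$. Also $g_u(t,\cdot)$ and $l_u(t,\cdot)$ are close in $L^2$ to $G_u(t,\cdot)$ and $L_u(t,\cdot)$, uniformly in $u$ and $t$. By equations 3.1 and 3.3, $\widehat C_u$ is close in $L^2([0,T]^2)$ to $K_u+cG_uG_u^*=C_u$. ∎

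The hidden neurons have to compute $f$ with error $o(N^{-1/2})$, although there are only $o(N)$ of them. We let them fire only when a shared readout falls below its target. This principle is taken from the spike coding networks of Boerlin, Machens, and Denève (2013). Put

$$\delta=N^{-0.51},\qquad H=\lceil N^{0.52}\rceil,\qquad J=\lceil N^{0.26}\rceil,\qquad T_N=\log^2N .$$

From now on, constants in $O(\cdot)$ are independent of $N$, $u$, and $t_0\le-T_N$.

**Lemma 5.** *For every design and all large $N$ there is a network with $O(JH)$ hidden neurons and kernels of size $O(1)$, in which the neurons of each output pool share their potential and their outgoing kernels, with the following property. On an event $\Omega$ of probability $1-O(N^{-2})$, the output rates satisfy*

$$y(t)=f(x(t),z(t))+O(\delta)\qquad\text{for }-T_N/2\le t\le T. \tag{3.4}$$

*This remains true if the output spikes after time 0 are replaced by independent Poisson processes with rates $M\bar y_u$, while $y$ still denotes $\sigma$ of the output potentials.*

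**Proof.** The network will consist of boundedly many groups: the input pools, the output pools, and the trackers defined below. All neurons of a group have the same outgoing kernels. We generate the pooled spikes of each group from its own unit-rate Poisson process on $\mathbb R\times[0,\infty)$. A point $(t,h)$ yields a spike if $h$ is at most the total rate of the group at time $t$.

Let $\Omega$ be the event that, for each of these processes and each level $\rho\in\{NB_1,MR,HR/2,HR,JHR\}$, the following hold:

- (i) For every interval $I\subseteq[-T_N,T]$ of length at least $\delta$, the number of points in $I\times[0,\rho]$ lies between $\rho|I|/2$ and $2\rho|I|$.
- (ii) For each of the finitely many decay rates $\lambda$ in use, the trace at time $-T_N$ of the points below level $\rho$ is at most $2\rho/\lambda$.
- (iii) There is no point in $[-T_N,T]\times[0,JHRe^{-H\delta}]$.

Since $H\delta\ge N^{0.01}$, Chernoff bounds and a union bound over a grid of mesh $\delta/10$ give $P(\Omega)=1-O(N^{-2})$. The rest of the proof is deterministic on $\Omega$. About the output spikes it uses only that they come from points below level $MR$, which yields the last claim of the lemma.

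A *linear signal* is a constant plus a linear combination of traces of spike trains. Any linear signal can serve as a potential. Call a left-continuous signal $v$ *$A$-regular* on an interval if $|v|\le A$ and $|v(t)-v(s)|\le A(|t-s|+\delta)$ there. By (i) and (ii), the traces of $X/N$ and $Y/M$ are $O(1)$-regular on $[-T_N,T]$.

*Trackers.* Suppose we are given $A>0$ and at most $J$ linear signals $v_j$, and let $v=\max_jv_j$. Fix a decay rate $\lambda_0\notin\{\lambda_1,\dots,\lambda_q\}$. Put $\vartheta=A+2A/\lambda_0$ and $\alpha=4(\lambda_0(\vartheta+A)+2A)/R$. The tracker has one pool of $H$ neurons for each $j$, with potential $H(v_j-r)$, where

$$r(t)=-\vartheta+\frac\alpha H\sum_{\text{spikes }s<t\text{ of the tracker}}e^{-\lambda_0(t-s)} .$$

We claim that if $v$ is $A$-regular on $[t_1,T]$, where $t_1\ge-T_N$, then $r=v+O(\delta)$ on $[t_1+T_N/20,T]$.

While $r>v+\delta$, the tracker is silent by (iii). Then $r+\vartheta$ decays exponentially and exceeds $2A/\lambda_0$, so $r'\le-2A$. Since $r=O(J)$ by (i) and (ii), such a phase lasts at most $O(\log N)$. If $t\ge t_1+T_N/20$ lies in such a phase, there is therefore a last time $s\in[t_1,t)$ with $r(s)\le v(s)+\delta$. Hence

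$$r(t)\le v(s)+\delta+\alpha/H-2A(t-s)\le v(t)+O(\delta).$$

If $r<v$ throughout $(s,t]$, the total rate there is at least $HR/2$. By (i),

$$r(t)-r(s)\ge\frac{\alpha R}4(t-s-\delta)-\lambda_0(\vartheta+A)(t-s)=2A(t-s)-O(\delta).$$

Since $r\ge-\vartheta$, such a phase has bounded length. Taking $s$ to be the last time with $r(s)\ge v(s)$ gives $r(t)\ge v(t)-O(\delta)$. This proves the claim.

Note also that, by (i) and (ii), the output of a tracker with a single pool is $O(1)$-regular on $[-T_N,T]$ *whatever its target does*.

*Gates.* The function $\sigma$ is the difference of the convex functions $\sigma(v)+Rv^2$ and $Rv^2$. On a bounded interval each of them is within $O(J^{-2})=O(\delta)$ of a maximum of $J$ tangent lines. So, after a delay $T_N/20$, two trackers turn an $O(1)$-regular linear signal $v$ into a linear signal $\sigma(v)+O(\delta)$, which is again $O(1)$-regular.

*Assembly.* For each component of $z$, introduce a single-pool tracker with $A=A_0:=1+R(2+\max_k1/\lambda_k)$. Denote their outputs by $r_k$. Their targets will be specified shortly. Regardless of these targets, $x$ and $\tilde z_k=e_k*dY/M-r_k$ are $O(1)$-regular linear signals. One layer of gates therefore supplies output potentials for which

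$$y=f(x,\tilde z)+O(\delta).$$

A second layer of gates, applied to these potentials, supplies a linear signal $\hat y=y+O(\delta)$ from time $-18T_N/20$ on.

We take $e_k*\hat y$ as the target of $r_k$. It is a linear signal because $\lambda_0\ne\lambda_k$. The contribution to it from times before $-18T_N/20$ is $O(J)$ at that time and then decays exponentially. From time $-17T_N/20$ on we thus have

$$e_k*\hat y(t)=\int_{t_0}^te_k(t-s)y(s)\,ds+O(\delta).$$

For large $N$, this signal and its derivative $\hat y-\lambda_k\,e_k*\hat y$ are bounded by $A_0$. Hence $r_k$ tracks it from time $-16T_N/20$ on, and $\tilde z=z+O(\delta)$. Since $f$ is Lipschitz, equation 3.4 follows.

Finally, a single spike contributes $O(1/H)$ to each of these linear signals, and hence $O(1)$ to any potential. ∎

We can now finish the proof of theorem 1. Take the design from lemma 4 and the network from lemma 5. It has $O(N^{0.78})$ hidden neurons. The components of

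$$d\tilde X=\frac{dX-Nu\,dt}{\sqrt N},\qquad d\tilde Y=\frac{dY-My\,dt}{\sqrt M}\quad(t\ge t_0)$$

are increments of orthogonal martingales with bounded variance rates $u$ and $y$. The processes $\xi=\sqrt M(x-x_u)$ and $\zeta=\sqrt M\,z$ are integrals of exponentials against them. By Burkholder's inequality they have uniformly bounded fourth moments.

Both $y$ and the first two derivatives of $f$ are bounded. Equation 3.4, the bound on $P(\Omega)$, and Taylor's formula therefore give

$$\sqrt M\,(y-\bar y_u)=\partial_xf\,\xi+\partial_zf\,\zeta+o(1) \tag{3.5}$$

in mean square, uniformly on $[-T_N/2,T]$ and in $u$ and $t_0$. In particular, $E|y-\bar y_u|\to0$ uniformly there, which gives the required mean.

For $\varphi$ supported in $[0,T]$, equation 3.5 yields

$$\frac{\langle\varphi,Y\rangle-M\langle\varphi,\bar y_u\rangle}{\sqrt M}=\sqrt{\frac MN}\int\frac{g_u^*\varphi}{\sqrt u}\cdot d\tilde X+\int\Big(\varphi+\frac{l_u^*\varphi}{\sqrt{\bar y_u}}\Big)\cdot d\tilde Y+o(\|\varphi\|).$$

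Times before $-T_N/2$ contribute negligibly, because $l_u^*\varphi$ decays exponentially into the past. By the martingale isometry,

$$\frac{\operatorname{Var}\langle\varphi,Y\rangle}M=c\|g_u^*\varphi\|^2+\|\sqrt{\bar y_u}\,\varphi+l_u^*\varphi\|^2+o(\|\varphi\|^2)=\langle\varphi,([\bar y_u]+\widehat C_u)\varphi\rangle+o(\|\varphi\|^2). \tag{3.6}$$

By lemma 4, the inequalities 2.1 hold with $3\varepsilon$ in place of $\varepsilon$ for large $N$. Since $\varepsilon$ was arbitrary, this proves $(c)\Rightarrow(b)$. ∎

**3.2 Characterizing the Computational Power of Feedforward Spiking Networks.** Without feedback from the output, the Poisson variance of the output neurons is added to the noise inherited from the input. We show that nothing else is lost.

**Theorem 2.** *Let $(\mathcal F,C)$ be a noisy filter and $c>0$. Then the following are equivalent:*

- *(a) $(\mathcal F,C)$ is realized at ratio $c$ by open-loop systems.*
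- *(b) $(\mathcal F,C)$ is realized at ratio $c$ by feedforward networks.*
- *(c) $(\mathcal F,C)$ satisfies the information inequality at ratio $c$.*

By part 2 of remark 2, the case $C=0$ has the following consequence. It holds regardless of depth, size, and synaptic dynamics.

**Corollary 2.** *Open-loop systems realize $(\mathcal F,0)$ at a positive ratio only if $\mathcal F$ is constant.*

**Proof of Theorem 2.** Remark 1 gives $(b)\Rightarrow(a)$. In an open-loop system,

$$\operatorname{Var}\langle\varphi,Y\rangle/M=E\langle\varphi^2,y\rangle+M\operatorname{Var}\langle\varphi,y\rangle .$$

By the inequalities 2.1, the last term is within $2\varepsilon\|\varphi\|^2$ of $\langle\varphi,C_u\varphi\rangle$. Hence $C_u\succeq0$, and lemma 1 with $Z=\langle\varphi,y\rangle$ proves $(a)\Rightarrow(c)$.

Assume (c). Apply lemma 2 with $W=C$ and small $\eta$. Then apply lemma 3 with $\mathcal D\equiv2\eta$ and $K_u=C_u-cG_uG_u^*$. Since $0\preceq2\eta+K_u\preceq2\eta+C_u$, the norm of $\sqrt{2\eta}+L_u$ is bounded independently of $\eta$. Therefore, in operator norm,

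$$cG_uG_u^*+L_uL_u^*=C_u+O(\sqrt\eta). \tag{3.7}$$

Add $m$ hidden pools of $M$ neurons that fire at the constant rate $2\eta$, with pooled spike trains $Y^\circ$. In place of the feedback variables, use $z_k=e_k*dY^\circ/M-2\eta/\lambda_k$. Choose $f$ by the three approximations in lemma 4, applied now to $\mathcal H$, $\kappa$, and $\mu$.

Implement each inner sigmoid $\sigma(v_j(x,z))$ by a pool of $H'$ neurons with potential $v_j(x,z)$. The output neurons read this pool through the kernel $\alpha_jp/H'$, where $p$ is a combination of exponentials within $\delta$ of $\delta^{-1}\mathbf 1_{[0,\delta]}$ in $L^1$. The potentials are $O(1)$-regular on $\Omega$, so $p*\sigma(v_j)=\sigma(v_j)+O(\delta)$ on $[0,T]$. The spiking noise of the pool contributes a variance of at most $\alpha_j^2R\|p\|^2/H'$, which is below $\delta^2$ for large $H'$.

Thus equation 3.5 holds on $[0,T]$. Now $\zeta$ is driven by $Y^\circ$ and is orthogonal to the output noise. Hence

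$$\operatorname{Var}\langle\varphi,Y\rangle/M=\langle\varphi^2,\bar y_u\rangle+c\|g_u^*\varphi\|^2+\|l_u^*\varphi\|^2+o(\|\varphi\|^2),$$

where $l_u$ is formed with $\sqrt{2\eta}$ in place of $\sqrt{\bar y_u}$. In view of equation 3.7, we obtain (b) by choosing first $\eta$ and then the approximation errors sufficiently small. ∎

## 4 Computations That Preserve Poisson Statistics

Descriptions of a circuit at the level of pools commonly treat each pool as a set of independent Poisson neurons. We now ask which computations are consistent with this assumption. Vanishing covariance is not enough, since the entire joint law of the output has to be right.

**4.1 The Cost of a Filter.**

**Definition 5.** A class of systems realizes $\mathcal F$ *with Poisson output at ratio* $c$ if definition 3 holds with the inequalities 2.1 replaced by the following condition. For every $u\in U^n$ there is a deterministic function $y_u$ with $|y_u-\mathcal Fu|\le\varepsilon$ such that the joint law of all $mM$ output spike trains on $[0,T]$ is within $\varepsilon$, in total variation, of the law of independent Poisson processes with rates $y_u$.

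The *cost* of $\mathcal F$ is

$$\Gamma(\mathcal F)=\lim_{\rho\downarrow0}\ \sup\frac{\|\sqrt{\mathcal Fv}-\sqrt{\mathcal Fu}\|^2}{\|\sqrt v-\sqrt u\|^2}\ \in[0,\infty],$$

where the supremum is over all $u\ne v$ in $U^n$ that agree outside a bounded interval and satisfy $|u-v|\le\rho$ everywhere.

Thus $\Gamma(\mathcal F)$ is the squared incremental $L^2$ gain of the map $\sqrt u\mapsto\sqrt{\mathcal Fu}$.

**Theorem 3.** *Let $\mathcal F$ be a time-invariant fading memory filter with values in $(0,R)^m$, and let $c>0$. Then the following are equivalent:*

- *(a) $\mathcal F$ is realized with Poisson output at ratio $c$ by spiking systems.*
- *(b) $\mathcal F$ is realized with Poisson output at ratio $c$ by networks with at most $N^{4/5}$ hidden neurons.*
- *(c) $(\mathcal F,V)$ satisfies the information inequality at ratio $c$ for $V_u=[\mathcal Fu]$.*
- *(d) $c\,\Gamma(\mathcal F)\le1$.*

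**Remark 3.**

1. A pure delay has cost 1. A static filter $\psi(u(t))$ with $\psi\in C^1$ has cost $\max_{B_0\le u\le B_1}u\,\psi'(u)^2/\psi(u)$. By Young's inequality, all elementary filters and all Volterra polynomials with values in $(0,R)^m$ have finite cost.
2. Let $n=m=1$ and $\mathcal Fu=\psi(e^{-\lambda\cdot}*u)$, and consider a constant input $u$. By equation 3.3, the feedback kernel $-ae^{-\lambda\tau}$ gives $\widehat C_u=0$ for
$$a=\lambda-\sqrt{\lambda^2-c\,u\,\psi'^2/\psi},$$
with $\psi$ and $\psi'$ evaluated at $u/\lambda$. So the feedback is inhibitory and its strength depends on the input. The solution ceases to exist exactly when the information inequality fails.

**Proof of Theorem 3.** $(c)\Rightarrow(d)$. As $\rho\to0$, we have $\mathcal Fw/\mathcal Fu\to1$ uniformly for $w\in[u,v]$, and $I(u,v)=(4+o(1))\|\sqrt v-\sqrt u\|^2$. Insert $\varphi=\mathbf 1_{[-k,k]}(\mathcal Fv-\mathcal Fu)/\mathcal Fu$ into inequality 2.2 and let $k\to\infty$.

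$(d)\Rightarrow(c)$. Put $s_0^2=\max_{w\in[u,v]}\langle\varphi^2,\mathcal Fw\rangle$, and divide $[u,v]$ into $j$ equal pieces. For consecutive points $w,w'$,

$$|\langle\varphi,\mathcal Fw'-\mathcal Fw\rangle|\le2s_0\|\sqrt{\mathcal Fw'}-\sqrt{\mathcal Fw}\|\le s_0\sqrt{(\Gamma(\mathcal F)+o(1))\,I(u,v)}\big/j .$$

Sum over the pieces and let $j\to\infty$.

$(b)\Rightarrow(a)$ is immediate.

$(a)\Rightarrow(c)$. Total variation does not control variances, so we use a test in place of lemma 1. Fix $u\neq v$, a test function $\varphi\ne0$ supported in $[0,T]$, and small $\rho,\varepsilon>0$. Let $\mathcal N$ be the standard normal distribution function. Divide $[u,v]$ into $\lceil\sqrt{NI(u,v)}/\rho\rceil$ equal pieces.

For consecutive points $w,w'$, the log-likelihood ratio of the input laws is asymptotically normal with variance $s^2\le\rho^2$ and mean $-s^2/2$. This holds uniformly, by the Berry–Esseen theorem. The input laws, and hence the output laws, therefore have total variation distance at most

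$$2\mathcal N(\rho/2)-1+o(1)\le\rho/\sqrt{2\pi}+o(1).$$

Under $w$, the distribution function of $Z=\langle\varphi,Y\rangle/\sqrt M$ is within $\varepsilon+o(1)$ of a normal one. The latter has mean $m_w=\sqrt M\langle\varphi,y_w\rangle$ and variance at most $s_\varepsilon^2=s_0^2+\varepsilon\|\varphi\|^2$. Comparing the probabilities of $\{Z>m_w\}$ under $w$ and $w'$ gives, for large $N$,

$$m_{w'}-m_w\le s_\varepsilon\,\mathcal N^{-1}\big(\tfrac12+\rho/\sqrt{2\pi}+3\varepsilon\big).$$

Sum over the pieces and divide by $\sqrt N$. Let $N\to\infty$, then $\varepsilon\to0$, and then $\rho\to0$. The result is $\sqrt c\,\langle\varphi,\mathcal Fv-\mathcal Fu\rangle\le s_0\sqrt{I(u,v)}$. The same holds for $-\varphi$, which proves (c).

$(c)\Rightarrow(b)$. Take the networks of theorem 1 for $C=0$. By lemma 4, we may assume that $|\bar y_u-\mathcal Fu|\le\varepsilon\le1/2$ and that the operator

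$$\Theta_u=[\bar y_u]^{-1/2}\,\widehat C_u\,[\bar y_u]^{-1/2}$$

on $L^2([0,T])$ has Hilbert–Schmidt norm at most $\varepsilon$. Given the pooled trains, the spikes of an output pool are assigned to its neurons independently and uniformly. So it suffices to compare $Y$ with Poisson processes of rates $M\bar y_u$. By compactness it suffices to do this along sequences $N\to\infty$ with inputs $u_N\to u$ and arbitrary start times. We drop the input from the notation.

Let $\Pi$ be the collection of all planar Poisson processes in the proof of lemma 5, omitting the parts that drive the output pools after time 0. On $[0,T]$, the rate $y(t)$ is a function of $\Pi$ and of $Y$ before $t$. Let $P_0$ be the law under which $\Pi$ is unchanged and $Y|_{[0,T]}$ consists of independent Poisson processes with rates $M\bar y$. By the likelihood formula for point processes (Brémaud, 1981, chap. VI), the true law of $(\Pi,Y|_{[0,T]})$ has the density

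$$\Lambda_N(\Pi,Y)=\exp\sum_{i=1}^m\Big(\int_0^T\log\frac{y_i}{\bar y_i}\,dY_i-M\int_0^T(y_i-\bar y_i)\,dt\Big)$$

with respect to $P_0$. The distance that we have to bound is $\frac12E_0|E_0(\Lambda_N\mid Y)-1|$.

*The limit of the density.* Put $Z_N(t)=(Y([0,t])-M\int_0^t\bar y)/\sqrt M$ and $d_N=\sqrt M(y-\bar y)$. Martingales whose jumps tend to zero, and whose predictable covariations converge to a continuous deterministic limit, converge to the corresponding Gaussian martingale (Ethier & Kurtz, 1986, theorem 7.1.4). We apply this on bounded intervals, using equation 3.5 before time 0 and the exponential decay of contributions from the remote past. Under $P_0$, the triple $(\xi|_{[0,T]},\zeta(0),Z_N)$ converges in law to

$$\xi_k(t)=\sqrt c\int_{-\infty}^te_k(t-s)\sqrt u\,d\beta_1,\quad \zeta_k(0)=\int_{-\infty}^0e_k(-s)\sqrt{\bar y}\,d\beta_2,\quad Z(t)=\int_0^t\sqrt{\bar y}\,d\beta_3,$$

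with independent Brownian motions $\beta_1,\beta_2,\beta_3$. By equation 3.2, at finite $N$,

$$\zeta_k(t)=e^{-\lambda_kt}\zeta_k(0)+\int_{[0,t)}e_k(t-s)\,(dZ_N-d_N\,ds). \tag{4.1}$$

The last claim of lemma 5 gives $|d_N|=O(|\xi|+|\zeta|)+o(1)$ on $\Omega$, also under $P_0$. By Gronwall's inequality, $\sup_{[0,T]}|\zeta|$ is bounded in probability. Taylor's formula then gives

$$d_N=\partial_xf\,\xi+\partial_zf\,\zeta+o(1) \tag{4.2}$$

uniformly on $[0,T]$, in probability. The solution of this linear system depends continuously on $(\xi,\zeta(0),Z_N)$ in the uniform norm. So $d_N$ converges, jointly with these data, to the solution $d$ of the limiting system.

Expanding the logarithm gives

$$\log\Lambda_N=\int_0^T\frac{d_N}{\bar y}\cdot dZ_N-\frac12\int_0^T\Big(\frac{d_N}{\bar y}\Big)^2\cdot\frac{dY}M+o(1).$$

Stochastic integrals converge in law when adapted integrands and martingale integrators with bounded expected quadratic variation converge jointly (Kurtz & Protter, 1991, theorem 2.2). We use the filtration that contains $\Pi$ from the start. Since also $dY/M\to\bar y\,dt$, the density $\Lambda_N$ converges in law to

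$$\Lambda=\exp\Big(\int_0^T\frac d{\bar y}\cdot dZ-\frac12\big\|d/\sqrt{\bar y}\big\|^2\Big).$$

*The Gaussian comparison.* Given $\xi$ and $\zeta(0)$, the drift $d$ grows at most linearly in the path of $Z$. Hence $E\Lambda=1$ (Karatzas & Shreve, 1991, corollary 3.5.16). By Girsanov's theorem, under the law with density $\Lambda$, the process $Z-\int d\,dt$ is a Gaussian martingale with variance rate $\bar y$, independent of $\xi$ and $\zeta(0)$.

By equations 4.1 and 4.2 and the calculation in equation 3.6, $dZ$ is then centered Gaussian with covariance $[\bar y]+\widehat C$. Under the original law its covariance is $[\bar y]$. If $\theta_i$ are the eigenvalues of $\Theta$, the relative entropy of these two laws is

$$\tfrac12\sum_i\big(\theta_i-\log(1+\theta_i)\big)\le\tfrac12\sum_i\theta_i^2\le\varepsilon^2/2 .$$

Pinsker's inequality gives $E|E(\Lambda\mid Z)-1|\le\varepsilon$.

*Removing the hidden variables.* Let $\Pi_1,\dots,\Pi_j$ be independent copies of $\Pi$, independent of $Y|_{[0,T]}$ under $P_0$. By Jensen's inequality,

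$$E_0\big|E_0(\Lambda_N\mid Y)-1\big|\le E_0\Big|\frac1j\sum_{i\le j}\Lambda_N(\Pi_i,Y)-1\Big| .$$

The convergence proved above holds jointly for the $j$ copies. The densities are uniformly integrable, since they and their limits are nonnegative with mean 1. So the right-hand side converges to $E|j^{-1}\sum_i\Lambda^{(i)}-1|$, where the $\Lambda^{(i)}$ are conditionally independent copies of $\Lambda$ given $Z$. As $j\to\infty$, this tends to $E|E(\Lambda\mid Z)-1|\le\varepsilon$. The total variation distance thus has limit superior at most $\varepsilon/2$, which proves (b). ∎

**4.2 Requiring Exactly Poisson Output.** For nonlinear filters, the tolerance in definition 5 cannot be removed at any finite size.

**Theorem 4.** *Let $\mathcal F$ be as in theorem 3, and fix $N$ and $M$. Suppose that for every $T$ some spiking system produces on $[0,T]$, for all $u\in U^n$, exactly Poisson output with rates $\mathcal Fu$. Then $\mathcal F$ is affine, and $u\le v$ implies $\mathcal Fu\le\mathcal Fv$.*

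Conversely, for $n=m=1$, the filters $b+k*u$ with $b\ge0$, $k\ge0$, and $\int k\le N/M$ are obtained exactly. One deletes and delays input spikes at random and adds independent spikes.

**Proof.** By part 2 of remark 2, it suffices to consider $u,v$ that agree outside a bounded interval. Put $h=v-u$ and $w_s=u+sh$. The likelihood ratio of the input law under $w_s$ to that under $u$ is

$$\exp\Big(-sN\sum_i\int h_i\Big)\prod_{\text{spikes }t\text{ of pool }i}\Big(1+s\,\frac{h_i(t)}{u_i(t)}\Big).$$

Hence, for any statistic $\Psi$ with $|\Psi|\le1$, the function $s\mapsto E_{w_s}\Psi$ extends to an entire function bounded by $e^{2N|s|\|h\|_1}$.

Let $Z$ be the number of spikes of one output pool in an interval, and let $a(s)$ be its mean under $w_s$. The statistic $\Psi=(1-1/k)^Z$, with $0^0=1$, gives an entire function $\phi_k$ with $\phi_k(s)=e^{-a(s)/k}$ on $[0,1]$. Thus $\phi_1=\phi_k^k$ for every $k$, so $\phi_1$ has no zeros. An entire function of exponential type without zeros is the exponential of an affine function. Therefore $a$ is affine.

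If $h\ge0$, the likelihood ratio above is a probability density for all $s\ge0$. Then $\phi_1(s)\le1$ for all $s\ge0$, so $a$ is nondecreasing. The pool and the interval were arbitrary, and $\mathcal F$ is time invariant, so both claims follow. ∎

## 5 Conclusion

We have characterized the pairs of a nonlinear filter and a noise covariance that large spiking systems can produce from Poisson input. For recurrent networks the answer coincides with the answer for arbitrary mechanisms. At this level of description, nothing is lost by working in real time or by using noisy neurons. For feedforward networks the answer differs by exactly the Poisson variance of the output. Neither depth nor synaptic dynamics can close this gap, whereas feedback from the output closes it completely.

Our results also give a complexity measure for filters that can be evaluated exactly. If the output pools are to consist of $M$ nearly independent Poisson neurons, then asymptotically $\Gamma(\mathcal F)\,M$ neurons per input pool are necessary and sufficient. The number of gates needed for a filter affects only the number of hidden neurons, which is of lower order.

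The results are asymptotic, and we have not bounded the pool size needed for a given accuracy and window length. Our networks also use precisely tuned weights of both signs and have no transmission delays. It remains open how the characterization changes when delays are imposed, and how far the number of hidden neurons can be reduced.
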